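# An Exact Convex Relaxation for Eco-Driving Coupled to Energy Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex models that jointly optimize a vehicle's speed and its power network relax the relation between speed and lethargy, the time spent per metre. The relaxed vehicle can pause without losing its kinetic energy, which is useful to a powertrain with power-dependent losses. We show that, on a trip from rest to rest, this freedom gains nothing. Every relaxed trajectory can be replaced by a physical one that is nowhere faster, takes the same time and leaves every buffer in the same final state. This holds for every convex time-invariant network of bounded buffers, all upper speed limits, and every road on which the force limits suffice to hold the speed. The attainable set of trip times and buffer states is therefore convex, and explicit convex programs give lower bounds that converge to the global optimum. Finally, we show that the assumptions on the start and on the road cannot be dropped, and that minimum speed limits make the sampled problem NP-hard.

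## I. Introduction

The energy that a vehicle uses depends on how it is driven and on how its power demand is divided over its sources. Heuts and Donkers [1] describe both problems with the same buffers, converters and nodes. In their eco-driving example the lethargy only feeds a clock, and in their energy management example the demand is prescribed. It is natural to ask whether the relaxation is exact when *the two examples are connected*. The network runs in time while the road is given in distance, so the lethargy then enters every converter. Overstating it lowers the losses and circumvents the power limits.

The joint problem has been treated by sequential quadratic programming [3]. Convex relaxations of it are used for race cars [4], [5], [7] and hybrid trains [6]. As observed in [1], the relaxations in [4], [5] come without a formal proof of exactness. The usual justification, see, e.g., [7], is that minimizing the trip time pushes the lethargy onto its bound. This does not account for its benefit to the powertrain.

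Proofs are available for more specific models. A global optimality result for eco-driving with a single consumption model is given in [2]. Moehle [10] proves tightness with nonlinear engine losses and energy limits, but works in the time domain, where position-dependent grades and speed limits are not convex. In the distance domain, Lu, Feng and Wu [8] prove exactness for a train control model. Ardizzoni et al. [9] do so for a power-limited vehicle with a weighted time and energy cost, after tightening the speed bounds. The idea of perturbing the speed near a slack constraint is present in [8], [9], and we use it as well. To our knowledge, no existing result covers a general network with bounded storage on a general road.

In this paper, we prove exactness for such networks. The main step is to exchange fractions of the network's operation between neighbouring samples. This respects all buffer bounds and drives the slack to points where the vehicle is at rest, so that a fictitious pause becomes a real one. No multipliers or constraint qualifications are needed.

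Section II sets up the model. Section III proves exactness and explains how solutions are computed. Section IV examines the limits of the result, and Section V concludes.

## II. Modelling Framework

### A. General description

A vehicle of mass $m$ travels the route $[0,L]$ with speed $v$ and kinetic energy $E=\frac12mv^2$. As in [1], the resistance is $g(s)+cE$. The bounded Borel function $g$ collects grade and rolling resistance, and $c\ge0$ describes drag. The speed limit is an upper semicontinuous function $\overline E\ge0$ with maximum $E_{\max}$. The net wheel force $F$, brakes included, has limits $\underline F<0<\overline F$.

The buffer contents $x$ lie in a closed convex set $X\subseteq\mathbb R^n$. The converters and nodes are summarized by an *operating set* $\mathcal C\subset\mathbb R\times\mathbb R^n$. It consists of the pairs $(P,\xi)$ for which the network can deliver net wheel power $P$ while the buffers change at rate $\xi$. Fuel, charge, and accumulated emissions or wear can all be components of $x$.

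### B. Optimal Control Problem

A *trip* of duration $T$ consists of Lipschitz functions $s,v,x$ and a measurable $F$ on $[0,T]$ such that, almost everywhere,

$$\dot s=v\ge0,\qquad m\dot v=F-g(s)-cE,\tag{1a}$$

$$(Fv,\dot x)\in\mathcal C,\qquad \underline F\le F\le\overline F.\tag{1b}$$

At all times $x\in X$ and $E\le\overline E(s)$. The boundary conditions are

$$s(0)=0,\quad s(T)=L,\quad v(0)=v(T)=0,\quad x(0)=x_{\rm init}.\tag{1c}$$

The *outcome* of the trip is $(T,x(T))$, and $\mathcal A_{\rm NC}$ is the set of all outcomes.

We minimize a lower semicontinuous function $J$ of the outcome, with values in $\mathbb R\cup\{+\infty\}$ and with $J=+\infty$ for $T>T_{\max}$. This includes arrival windows and terminal charge constraints. The optimal value is $p_{\rm NC}$. The problem is non-convex because of the product $Fv$, the drag, and the dependence on position.

### C. Examples

**Example 1.** Consider a hybrid powertrain with an engine, a battery and an electric machine, as in [1, Example 2]. Let their output powers be concave increasing continuous functions $\psi_{\rm f},\psi_{\rm b},\psi_{\rm em}$ of their input powers. Then $\mathcal C$ is given by
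$$P\le\psi_{\rm f}(-\xi_{\rm f})+\psi_{\rm em}\big(\psi_{\rm b}(-\xi_{\rm b})\big)$$
and bounds on $\xi$. This set is convex. All converter equations hold with equality, and the inequality represents the brake.

**Example 2.** A battery drive with quadratic losses has
$$\mathcal C=\{(P,\xi):P\le2\sqrt{1-\xi}-2,\ -3\le\xi\le1\}.$$
For $|P|\le2$, it consumes at least $P+P^2/4$. At force $F$ and lethargy $\ell$, this is $F+F^2/(4\ell)$ per metre. Hence, for a fixed speed profile, overstating $\ell$ is strictly profitable wherever $F\ne0$. Exactness cannot be proved by resetting $\ell$ to $1/v$.

## III. Solution Framework

We require that

- *i)* $\mathcal C$ is closed and convex, and $\xi$ is bounded on $\mathcal C$;
- *ii)* the wheel node is dissipative: if $(P,\xi)\in\mathcal C$ and $P'\le P$, then $(P',\xi)\in\mathcal C$;
- *iii)* $\underline F\le g(s)$ and $g(s)+cE_{\max}\le\overline F$ for all $s$.

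Requirement *iii)* concerns force only. The available power may be far too small to hold the speed on a climb. If $\mathcal C$ is itself obtained by relaxing converter equations, our results say that relaxing the lethargy adds no further gap.

### A. Convex Relaxations

Let $\Lambda(E)=\sqrt{m/(2E)}$, with $\Lambda(0)=\infty$. A *relaxed trip* consists of functions $E,F,t,x$ of position, with $E$ Lipschitz, such that

$$E'=F-g-cE,\quad 0\le E\le\overline E,\quad \underline F\le F\le\overline F,\quad x\in X,\tag{2a}$$

and, for all $0\le a<b\le L$,

$$t(b)-t(a)\ge\int_a^b\Lambda(E)\,ds,\tag{2b}$$

$$\Big(\int_a^bF\,ds,\ x(b)-x(a)\Big)\in\big(t(b)-t(a)\big)\,\mathcal C.\tag{2c}$$

The boundary conditions are $E(0)=E(L)=0$, $t(0)=0$ and $x(0)=x_{\rm init}$. The integral form allows $t$ to jump, so waiting is included. These constraints are convex, and so is the set $\mathcal A_{\rm CR}$ of outcomes $(t(L),x(L))$. We write $p_{\rm CR}$ for the infimum of $J$ over this set.

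With sampling distance $\delta$, the relaxation takes the form

$$E_{k+1}=E_k+B(F_k-g_k-cE_k),\tag{3a}$$

$$0<E_k\le\overline E_k,\qquad \underline F\le F_k\le\overline F,\tag{3b}$$

$$(F_k,d_k)\in\ell_k\mathcal C,\qquad x_{k+1}=x_k+\delta d_k\in X,\tag{3c}$$

$$\ell_k\ge\Lambda(E_k),\tag{3d}$$

for $k=0,\dots,K-1$, with $E_0,E_K>0$ and $x_0\in X$ given. Here $B>0$ and $A:=1-cB\in(0,1]$, which covers both Euler and zero-order-hold discretizations. The outcome is $(\delta\sum_k\ell_k,\,x_K)$. For (3), Requirement *iii)* is understood as

$$\underline F\le g_k,\qquad g_k+c\overline E_k\le\overline F.\tag{4}$$

Sample $k$ is *slack* if (3d) is strict, and *tight* otherwise. A feasible point is *slowest* if no feasible point with the same outcome has all energies $E_k$ at most as large and one of them smaller.

### B. Moving Slack along the Route

The following operation will be called a *transfer* on the pair $(k,k+1)$.

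**Lemma 3.** *Take a feasible point of (3), $0\le k\le K-2$, and $\alpha,\beta\ge0$ with $\alpha+\beta<1$. Put*
$$\Delta=\alpha F_k-\beta F_{k+1},\qquad \tau=\alpha\ell_k-\beta\ell_{k+1},$$
*and suppose that $\Delta\ge0$. Make the replacements*
$$\tilde\ell_k=\ell_k-\tau,\qquad \tilde\ell_{k+1}=\ell_{k+1}+\tau,$$
$$\tilde F_k=F_k-\Delta,\qquad \tilde F_{k+1}=F_{k+1}+A\Delta,\qquad \tilde E_{k+1}=E_{k+1}-B\Delta.$$
*Then $d_k$, $d_{k+1}$ and $x_{k+1}$ can be chosen so that (3a) and (3c) hold and the outcome is unchanged.*

*Proof.* Substitution shows that (3a) holds with $E_k$ and $E_{k+2}$ unchanged. The triples $z_j=(\ell_j,F_j,d_j)$ lie in the convex cone $\{(\ell,F,d):\ell>0,\ (F,d)\in\ell\mathcal C\}$. Hence so do
$$(1-\alpha)z_k+\beta z_{k+1}\qquad\text{and}\qquad \alpha z_k+(1-\beta)z_{k+1}.$$
These triples have the stated lethargies, and their forces are $F_k-\Delta$ and $F_{k+1}+\Delta$. By Requirement *ii)*, the second force can be lowered to $F_{k+1}+A\Delta$.

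The sums of the lethargies and of the $d_j$ are preserved. The only buffer state that changes is
$$\tilde x_{k+1}=\alpha x_k+(1-\alpha-\beta)x_{k+1}+\beta x_{k+2},$$
which lies in $X$. ∎

After a transfer, only (3b) and (3d) at the two samples remain to be checked. We say that slack *passes to* sample $j$ if there is a feasible point with the same outcome, energies and forces at which $j$ is slack. If the original point is slowest, so is the new one.

**Lemma 4.** *Let sample $k$ be slack at a slowest point.*

*(a) If $k\ge1$ and $F_k=0$, then slack passes to $k-1$ by a transfer that strictly decreases $\sum_j j\ell_j$.*

*(b) If $k\ge1$ and $F_k<0$, then $F_{k-1}=\underline F$, $E_{k-1}\ge E_k$, and slack passes to $k-1$.*

*(c) Let $k\le K-2$ and $F_k=r\overline F$ with $r>0$, and suppose that*
$$E_{k+1}\ge\max\{rE_k,\ \tfrac12B\overline F\}.\tag{5}$$
*Then $F_{k+1}=\overline F$, $E_{k+2}\ge E_{k+1}$, and slack passes to $k+1$.*

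*Proof.* All transfers are taken small enough that sample $k$ stays slack and the energies stay positive.

(a) Use the pair $(k-1,k)$ with $\alpha=0$ and $\beta>0$. Then $\Delta=0$, and lethargy moves from $k$ to $k-1$.

(b) The same transfer now has $\Delta=-\beta F_k>0$. It increases $\ell_{k-1}$, lowers $E_k$ and $F_{k-1}$, and moves $F_k$ towards zero. If $F_{k-1}>\underline F$, the result is feasible, contradicting that the point is slowest. So $F_{k-1}=\underline F$, and (3a) and (4) give $E_{k-1}\ge E_k$.

If $k-1$ is already slack, we are done. Otherwise,
$$\ell_{k-1}=\Lambda(E_{k-1})\le\Lambda(E_k)<\ell_k.$$
Take $\beta>0$ and $\alpha=\beta F_k/\underline F\le\beta$. Then $\Delta=0$ and $\tau=\alpha\ell_{k-1}-\beta\ell_k<0$, so $k-1$ becomes slack.

(c) Since $r\le1$, the first bound in (5) gives
$$r\Lambda(E_{k+1})\le\sqrt r\,\Lambda(E_k)<\ell_k.\tag{6}$$
Suppose that $F_{k+1}<\overline F$, and use the pair $(k,k+1)$ with $\beta=0$ and $\alpha>0$. The force limits hold for small $\alpha$, and $E_{k+1}$ decreases by $\alpha BF_k$. At sample $k+1$, the left side of (3d) increases by $\alpha\ell_k$. The derivative of the right side at $\alpha=0$ is
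$$BF_k\,|\Lambda'(E_{k+1})|=\frac{B\overline F}{2E_{k+1}}\;r\Lambda(E_{k+1})<\ell_k,$$
by (5) and (6). The transfer is therefore feasible for small $\alpha$, again a contradiction. So $F_{k+1}=\overline F$, and (4) gives $E_{k+2}\ge E_{k+1}$.

If $k+1$ is tight, take $\alpha>0$ and $\beta=r\alpha$. Then $\Delta=0$ and $\tau=\alpha(\ell_k-r\Lambda(E_{k+1}))>0$, so $k+1$ becomes slack. ∎

**Theorem 5.** *For every feasible point of (3) there is a feasible point with the same outcome and no larger energies at which each slack sample $k$ satisfies one of the following:*

1. *$F_k\le0$, and $F_j=\underline F$ for all $j<k$;*
2. *$F_k>0$, and $F_j=\overline F$ for all $j>k$;*
3. *$F_k>0$ and $E_k<\frac32B\overline F$.*

*In particular, every slack sample of that point satisfies*
$$E_k\le\max\{E_0,\ E_K+B\overline F,\ \tfrac32B\overline F\}.\tag{7}$$

*Proof.* Consider the feasible points with the given outcome and no larger energies. They form a compact set. Indeed, $\Lambda(\overline E_k)\le\ell_k\le T/\delta$, so (3d) bounds $E_k$ away from zero, and Requirement *i)* bounds $d_k$.

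Minimize $\sum_kE_k$ over this set. The result is a slowest point. Then fix the energies, and thereby the forces, and minimize $\sum_k k\ell_k$. Let $k$ be slack at the resulting point.

If $F_k=0$, then $k=0$ by Lemma 4(a). If $F_k<0$, repeated use of Lemma 4(b) gives $F_j=\underline F$ for all $j<k$. In both cases the first alternative holds and $E_k\le E_0$.

Now let $F_k=r\overline F>0$ and $E_k\ge\frac32B\overline F$. By (3a) and (4),
$$E_{k+1}\ge E_k-(1-r)B\overline F,\tag{8}$$
which implies (5). If $k\le K-2$, Lemma 4(c) applies. Its conclusion implies (5) at sample $k+1$ with $r=1$, so it can be repeated up to the last sample. This gives the second alternative, together with $E_K\ge E_{k+1}\ge E_k-B\overline F$. ∎

Thus slack can be confined to an initial arc of full braking, a final arc of full traction, and samples at crawling speed. The threshold $\frac32B\overline F$ is one and a half times the energy that full traction adds in a single sample.

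### C. Global Solutions

We now choose the data of (3) so that it is an outer approximation of (2). For an integer $K>cL$, let
$$\delta=L/K,\qquad \Gamma=\overline F-\underline F,\qquad \varepsilon=\Gamma\delta,$$
and let $\langle\cdot\rangle_k$ denote the average over $[k\delta,(k+1)\delta]$. Take

$$B=\delta,\quad g_k=\langle g\rangle_k-2c\varepsilon,\quad \overline E_k=\overline E(k\delta)+\varepsilon,\quad E_0=E_K=\varepsilon,\quad x_0=x_{\rm init},\tag{9}$$

and replace the lower force limit by $\underline F-2c\varepsilon$. Requirement *iii)* implies (4) for these data, and the right side of (7) is at most $2\varepsilon$. Let $\mathcal A_K$ be the resulting set of outcomes and $p_K$ the infimum of $J$ over it.

**Lemma 6.** *$\mathcal A_{\rm NC}\subseteq\mathcal A_{\rm CR}\subseteq\mathcal A_K$.*

*Proof.* Take a trip and let $W(t)=\int_0^tFv\,dt$. We have
$$\underline F\dot s\le\dot W\le\overline F\dot s,\qquad \dot E=\dot W-(g(s)+cE)\dot s.$$
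Hence $W$ and $E$ are Lipschitz functions of position, and (2a) holds with $F(s)=dW/ds$. Let $t(s)$ be the first time at which $s$ is reached, except that $t(L)=T$, and evaluate $x$ at these times. By a change of variables, the right side of (2b) is the time spent in motion between $t(a)$ and $t(b)$. Averaging (1b) over this time interval gives (2c).

Next take a relaxed trip. Requirement *iii)* gives $|E'|\le\Gamma$. Put $E_k=E(k\delta)+\varepsilon$, so that $0\le E_k-E(s)\le2\varepsilon$ on the $k$-th interval. Let $\delta\ell_k$ and $\delta d_k$ be the increments of $t$ and $x$ over that interval. Then (2b) implies (3d). The choice
$$F_k=\langle F\rangle_k+c\,(E_k-\langle E\rangle_k)-2c\varepsilon$$
satisfies (3a) and lies in $[\langle F\rangle_k-2c\varepsilon,\ \langle F\rangle_k]$. This gives (3b), and (3c) follows from (2c) and Requirement *ii)*. ∎

**Lemma 7.** *If $K_i\to\infty$ and outcomes in $\mathcal A_{K_i}$ converge to $(T,x^*)$, then $(T,x^*)\in\mathcal A_{\rm NC}$.*

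*Proof.* For each $i$, take the point supplied by Theorem 5, and call its duration $T_i$. At the time $\delta\sum_{j<k}\ell_j$, assign the values $k\delta$, $E_k$, $x_k$ and $\delta\sum_{j<k}F_j$. Interpolate linearly *in time* to obtain functions $s^i,E^i,x^i,W^i$, and extend them as constants beyond $T_i$.

Write $V(E)=\sqrt{2E/m}$. During sample $k$,
$$\dot s^i=1/\ell_k\le V(E_k),\qquad \dot W^i=F_k\dot s^i,\qquad (\dot W^i,\dot x^i)\in\mathcal C,\tag{10}$$
and $|\dot E^i|\le(\Gamma+2c\varepsilon)\dot s^i$. All four functions are therefore uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $(s,E,x,W)$.

On a tight sample, $\dot s^i=V(E_k)$. On a slack sample, both $\dot s^i$ and $V(E_k)$ lie in $[0,V(2\varepsilon)]$, by (7). Since $|E^i-E_k|=O(\delta)$ during the sample,
$$|\dot s^i-V(E^i)|=O(\sqrt\delta)\quad\text{almost everywhere on }[0,T_i].\tag{11}$$
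Consequently $\dot s=v:=V(E)$ on $[0,T]$.

Summing (3a) gives
$$E^i(t)=W^i(t)-\int_0^{s^i(t)}g\,ds-c\int_0^tE^i\dot s^i\,dt+O(\delta).$$
By (11), this passes to the limit:
$$E(t)=W(t)-\int_0^{s(t)}g\,ds-c\int_0^tEv\,dt.\tag{12}$$

The difference quotients of $(W^i,x^i)$ on $[0,T_i]$ lie in the closed convex set $\mathcal C$. Hence $(\dot W,\dot x)\in\mathcal C$ almost everywhere. Likewise, (10) gives $\underline Fv\le\dot W\le\overline Fv$. Define $F=\dot W/v$ where $v>0$, and $F=g(s)$ where $v=0$. Then $\dot W=Fv$, and (1b) holds.

On the open set $\{v>0\}$, differentiating (12) gives $m\dot v=F-g(s)-cE$. The bound $E\le\overline E(s)$ holds by upper semicontinuity, so $|\dot v|\le\Gamma/m$ on this set. As $v$ is continuous, it is Lipschitz on $[0,T]$. Almost everywhere on $\{v=0\}$ we have $\dot v=0$, so (1a) holds there too.

Finally, $x\in X$ because $X$ is closed. The conditions (1c) and $x(T)=x^*$ follow from the uniform convergence. ∎

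We can now state the main result.

**Theorem 8.** *Under Requirements i–iii), every relaxed trip can be replaced by a trip with the same outcome whose kinetic energy is no larger at any position. Moreover,*
$$\mathcal A_{\rm NC}=\mathcal A_{\rm CR}=\bigcap_{K>cL}\mathcal A_K,$$
*and this set is closed and convex. For every cost $J$ as in Section II,*
$$p_K\le p_{\rm CR}=p_{\rm NC}\qquad\text{and}\qquad p_K\to p_{\rm NC},$$
*and the optimum is attained if it is finite.*

*Proof.* Lemma 7, applied to a constant sequence, gives $\bigcap_K\mathcal A_K\subseteq\mathcal A_{\rm NC}$. With Lemma 6, the three sets coincide. The set is convex because $\mathcal A_{\rm CR}$ is, and closed by Lemmas 6 and 7.

For the first statement, use the energy profile of the given relaxed trip as the speed limit $\overline E$. This preserves Requirement *iii)*, so $\mathcal A_{\rm NC}=\mathcal A_{\rm CR}$ also holds under this limit.

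The inclusions give $p_K\le p_{\rm CR}=p_{\rm NC}$. Outcomes with $T\le T_{\max}$ lie in a compact set independent of $K$, on which $J$ is bounded below. If $\liminf p_K$ is finite, choose a convergent sequence of sampled outcomes whose costs tend to it. By Lemma 7 and lower semicontinuity, the limit is the outcome of a trip of cost at most $\liminf p_K$. If $\liminf p_K=\infty$, there is nothing left to prove. ∎

In particular, the least fuel consumption is a jointly convex function of the trip time and the final battery charge. The theorem also applies leg by leg to a line with several stops and a timetable, since the outcome of each leg is preserved. The fact that the new trip is nowhere faster has a further consequence.

**Corollary 9.** *Let $J$ be convex. Suppose a trip of finite cost has $v>0$ almost everywhere and is not globally optimal. Then there are cheaper trips whose outcomes and energy profiles $E(s)$ are arbitrarily close to its own, the latter uniformly.*

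*Proof.* Let the trip have profile $E^0$ and duration $T^0=\int_0^L\Lambda(E^0)\,ds$. Regard it and a cheaper trip as relaxed trips, and combine them with weights $1-\theta$ and $\theta$. The combination has lower cost, a profile $E^\theta\to E^0$ and a duration $T^\theta\to T^0$ as $\theta\downarrow0$.

Theorem 8 gives trips with the same outcomes and with profiles $\tilde E^\theta\le E^\theta$. These profiles are $\Gamma$-Lipschitz. Any uniform limit point $\tilde E$ satisfies $\tilde E\le E^0$, and by Fatou's lemma and (2b),
$$\int_0^L\Lambda(\tilde E)\,ds\le T^0=\int_0^L\Lambda(E^0)\,ds.$$
Since $\Lambda$ is strictly decreasing, $\tilde E=E^0$. ∎

### D. Enforcing Exactness with Second-order Cone Programs

Constraint (3d) is equivalent to the existence of $w_k>0$ with $\ell_kw_k\ge1$ and $\frac12mw_k^2\le E_k$. A quadratic converter $y\le u-\rho u^2$ becomes $\rho\hat u^2\le\ell_k(\hat u-\hat y)$ in the per-metre variables $\hat u=\ell_ku$ and $\hat y=\ell_ky$. With such converters, and polyhedral $X$ and $J$, the sampled problem is a second-order cone program.

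The proof of Theorem 5 is an algorithm consisting of three such programs:

1. Minimize $J$.
2. Fix the outcome and minimize $\sum_kE_k$.
3. Fix the energies as well and minimize $\sum_kk\ell_k$.

If (1) has a trip of finite cost, then with the data (9) a subsequence of the resulting trajectories converges uniformly to a globally optimal trip, by the proof of Lemma 7.

For every $\sigma>0$, each finite-cost minimizer of $J+\sigma\sum_kE_k$ is also slowest. The regularization that suits the coupled problem thus penalizes kinetic energy, whereas [1] penalizes lethargy.

Race cars do not start each lap from rest, but a closed lap has no end at which slack can remain. In the *lap problem*, indices are taken modulo $K\ge2$ and the energy $E_0=E_K$ is free. We take $X=\mathbb R^n$, so that the buffers are restricted only by per-lap budgets in $J$.

**Corollary 10.** *In the lap problem, let the inequalities (4) be strict and let $\sum_kg_k>0$. Then every slowest point with $\min_kE_k\ge\frac32B\overline F$ satisfies (3d) with equality at all samples.*

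*Proof.* Transfers are now also allowed on the pair $(K-1,0)$, because they preserve $\sum_kd_k$. So Lemma 4 holds cyclically.

Summing (3a) gives $\sum_kF_k>0$. If some sample is slack, Lemma 4(a) therefore passes the slack to a sample with $F_k\ne0$. Applying Lemma 4(b), or Lemma 4(c) together with (8), $K$ times gives $F\equiv\underline F$ or $F\equiv\overline F$. By strictness of (4), the energy then decreases or increases strictly around the whole lap, which is impossible. ∎

Hence, if the second program returns a point above the crawling threshold, that point is a global solution of the non-convex sampled lap problem.

## IV. Case Study Showing the Limits of Exactness

The first two cases use Example 2 with $m=2$, $c=0$, $\overline E=1$, $\overline F=-\underline F=1$ and $X=\mathbb R$. The cost is the battery energy consumed, with $T_{\max}=8$. A physical trip consumes at least $\int(F+F^2v/4)\,ds$. A relaxed trip with $t'=2/v$ attains $\int(F+F^2v/8)\,ds$.

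**Case 1: a moving start.** Let $L=1$ and $g=0$, and replace the initial condition by $E(0)=1$. Stopping at $L$ forces $F=-1$ and $v=\sqrt{1-s}$. The physical optimum is $-5/6$, while the relaxed trip takes time $4$ and has cost $-11/12$. So Theorem 8 fails for a general initial speed, and the first alternative in Theorem 5 is needed.

**Case 2: a hill that violates Requirement iii).** Let $L=2$, with $g=0$ on $[0,1]$ and $g=2$ on $(1,2]$. A trip from rest to rest must have $F=1$ and $E=\min\{s,2-s\}$. The physical optimum is $7/3$, while the relaxed trip takes time $8$ and has cost $13/6$.

**Case 3: minimum speed limits.** The proofs lower the speed, so they do not allow lower bounds on it. Unless P = NP, no other efficient method handles such bounds in general.

**Proposition 11.** *Add bounds $E_k\ge\underline E_k$ to the lap problem, and impose (3d) with equality. Deciding whether a given fuel budget and earliest arrival time can both be met is NP-hard. This holds even if the assumptions of Corollary 10 on the data are satisfied and $\underline E_k\ge\frac32B\overline F$ for all $k$.*

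*Proof.* We reduce from Partition [11]: given positive integers $n_1,\dots,n_N$, decide whether signs exist with $\sum_i\pm n_i=0$. Take
$$m=2,\quad c=0,\quad B=\delta=1,\quad K=2N,\quad g_k=\tfrac1{200},\quad \overline F=-\underline F=\tfrac1{10},$$
and $\mathcal C=\{(P,\xi):P\le\xi,\ 0\le\xi\le1\}$, so that $x$ counts the fuel used.

Let $\eta=1/\big(100(\sum_in_i)^3\big)$. Use the speed bounds to fix $E_k=E^\circ:=1.01^2$ at even $k$, and to impose $E_{2i-1}=1+\eta z_i$ with $|z_i|\le n_i$. All force and power limits are then satisfied. The force is negative at even samples and positive at odd ones.

The least fuel use is $N(E^\circ-1+\frac1{200})-\eta\sum_iz_i$. A budget of $N(E^\circ-1+\frac1{200})$ can therefore be met if and only if $\sum_iz_i\ge0$.

For $|y|\le0.01$, we have $|(1+y)^{-1/2}-1+y/2-3y^2/8|\le|y|^3$. With $T_0=N+N/1.01$, the lap time is thus
$$T=T_0+\eta^2\Big(-\frac1{2\eta}\sum_iz_i+\frac38\sum_iz_i^2+\rho\Big),\qquad|\rho|\le\tfrac1{100}.$$
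We require $T\ge T_0+\eta^2\big(\frac38\sum_in_i^2-\frac1{100}\big)$.

A partition meets both constraints with $z_i=\pm n_i$. Conversely, the constraints imply
$$\frac1{2\eta}\sum_iz_i+\frac38\sum_i(n_i^2-z_i^2)\le\frac1{50},$$
where both terms are nonnegative. Hence $\sum_i(n_i-|z_i|)\le4/75$ and $0\le\sum_iz_i\le\eta/25$. The integer $\sum_i\operatorname{sign}(z_i)n_i$ then has absolute value below one, so it is zero. ∎

## V. Conclusion

We have shown that eco-driving and energy management can be connected without losing exactness. On a trip from rest to rest, the lethargy relaxation attains precisely the trip times and buffer states that the physical vehicle attains, for every convex network with bounded buffers. The sampled problem is exact up to slack at crawling speed, and its optimal values converge to the global optimum from below.

The analysis assumes that the operating set does not depend on speed, position or buffer state, and that the buffers are integrators. Efficiency maps that depend separately on torque and speed, and thermal buffers, are not covered.
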